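# Supervised Pretraining Can Learn Posterior Sampling Without Action Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

A Decision-Pretrained Transformer (DPT) predicts one optimal action from a query state and a dataset of interactions. Lee et al. proved that DPT is equivalent to posterior sampling in Markov decision processes (MDPs), but only after changing pretraining so that the model also sees up to $H-1$ other optimal actions. They left the gap to the original, history-free model open. We prove the same exact equivalence for the history-free model by changing how it is decoded. Our decoders query the frozen model on hypothetical datasets and are not given the prior. With the original objective, the equivalence holds for every prior when a transition carries one task-dependent bit. Under arbitrary unknown dynamics, it holds for generic priors and for independent Beta–Dirichlet priors. If pretraining contexts are randomly masked, it holds for every prior over finite MDPs. These conditions cannot simply be dropped: with three outcomes per transition, some priors require all $H-1$ extra labels. For tasks with shared dynamics, Bernoulli rewards and an action gap, decoding takes polynomial time and tolerates inverse-polynomial error in the model's log-probabilities. For generic priors, the same model also yields the Bayes-optimal agent.

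## 1 Introduction

In-context reinforcement learning asks a pretrained model to improve its decisions in a new task using only the interactions in its prompt. DPT [1] is a simple recipe for obtaining such a model: sample a task, a dataset and a state, and train the model to name the optimal action. In a bandit, a perfectly trained DPT outputs the posterior law of the best arm, so sampling from it is Thompson sampling.

In an MDP, the model outputs one posterior marginal per state, whereas posterior sampling (PS) [2] draws the actions at all states jointly. Theorem 1 of [1] obtains the joint law from a different model, which is trained to condition on a history of optimal actions. The model in the experiments of [1] has no such input, and that paper poses the discrepancy as an open problem.

The discrepancy can be costly, as a standard example shows [3, 4]. Take a chain of $H$ states. At each of the first $H-1$, the agent may continue for no reward, or leave the chain for a single reward of mean $1/2$. The last state pays $1$ in one task and $0$ in another, equally likely task. Break ties in favor of leaving. PS has Bayesian regret at most $1/2$. The history-free model, sampled state by state, reaches the end with probability $2^{-(H-1)}$ per episode until it first does so. Its regret over $K$ episodes is $\Omega(\min\{K,2^H\})$.

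We show that the missing joint law can usually be recovered from the history-free model itself. The model supplies marginals for every dataset, including datasets that were never observed, and their response to hypothetical data reveals the dependence between states. Our findings are as follows.

- **One label per task suffices for exact posterior sampling.** We obtain the conclusion of [1, Theorem 1] without history-dependent pretraining. The price is test-time computation and longer contexts.
- **There is a threshold between two and three outcomes.** With two outcomes per state–action pair, no prior needs a history. With three, a history of length $H-2$ can be insufficient.
- **Decoding can be fast and stable.** For shared dynamics, Bernoulli rewards and action gap $\gamma$, it takes $\widetilde O(H^3SA^2/\gamma^2)$ imagined transitions under any prior. This covers the chain above.
- **The model can do better than posterior sampling.** For generic priors it determines the Bayes-optimal agent, whose regret can be $O(\log^2K)$ when that of PS is $\Omega(K)$.

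## 2 Related Work

**Theory of supervised pretraining.** The closest result is [1, Theorem 1]. Lin, Bai and Mei [5] give finite-sample guarantees under which a pretrained transformer imitates the conditional law of the expert's action. For DPT this target is the per-state marginal, so their results do not supply the joint law. Chen et al. [6] test whether trained models satisfy the martingale property of posteriors, adding a reward head because DPT does not generate rewards. We solve the martingale identity for the outcome probabilities instead.

**Marginal and joint predictions.** The importance of joint predictions for exploration is discussed in [3, 7]. Tarbouriech et al. [4] avoid the failure of action marginals by using a different posterior quantity, the probability of state–action optimality. Joint inference from marginal predictors of observations is studied in [8]. Our decoders see only action marginals.

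**Sampling by imputation.** Drawing from a posterior by generating future data is the predictive resampling of Fong, Holmes and Walker [9]. It has been used for Thompson sampling [10, 11] and for eliciting a transformer's prior [12]. We borrow this idea. Those methods start from a model that predicts observations, which DPT does not do. Richens et al. [13] extract dynamics from goal-conditioned policies by varying the goal, whereas we vary the data.

**Tools.** The fact that posteriors average to the prior is standard, and is known as Bayes plausibility in information design [14]. Exact sampling from converging bounds is taken from the Bernoulli factory literature [15, 16]. The minimax regret rate of PS that we quote is due to Goo and Hong [17].

## 3 In-Context Learning Model

**Basic decision models.** A task $\tau$ is an MDP with horizon $H$, $A\ge2$ actions and $S$ states. The states are divided into layers $\mathcal S_1,\dots,\mathcal S_H$, followed by a terminal layer $\mathcal S_{H+1}=\{\perp\}$. Write $h(s)$ for the layer of $s$. Rewards lie in a finite set $\mathcal R$ with $\{0,1\}\subseteq\mathcal R\subset[0,1]$. Tasks share a known initial distribution and differ in their reward laws $R$ and transition laws $T$.

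The optimal policy $\pi^\star_\tau$ breaks ties by a fixed order on actions. The *gap* of $\tau$ is the smallest positive value of $V^\star(s)-Q^\star(s,a)$, or $\infty$ if there is none. The prior over tasks is $\mathcal T_{\rm pre}$.

**Contexts.** A token $(e,o)$ has a type $e$ and an outcome $o\in\mathcal O_e$, which occurs with probability $\theta_{e,o}(\tau)$. For a transition,
$$e=(s,a),\qquad o=(r,s'),\qquad \theta_{e,o}=R(r|s,a)\,T(s'|s,a).$$
Let $B=\max_e|\mathcal O_e|$. A context $C$ is a finite sequence of tokens. Its likelihood $\ell_C(\tau)$ is the product of their probabilities. It is *feasible* if $\int\ell_C\,d\mathcal T_{\rm pre}>0$, and then $\mathbb P(\cdot|C)$ denotes the posterior proportional to $\ell_C\,d\mathcal T_{\rm pre}$. Define
$$p_{s,a}(C)=\mathbb P(\pi^\star_\tau(s)=a\mid C),\qquad w_o(C,e)=\mathbb E[\theta_{e,o}\mid C].$$
When $e$ is clear, $Co$ means $C$ followed by $(e,o)$. The tables $p(C)\in\mathbb R^{S\times A}$ satisfy
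$$p(C)=\sum_o w_o(C,e)\,p(Co),\tag{1}$$
where terms with $w_o=0$ are omitted.

**Pretraining.** An example consists of a context, an independent query state $s$, and the single label $\pi^\star_\tau(s)$. The model $M(a|s,C)$ is fit by log-loss. As in [1], contexts are compliant: given the earlier tokens, the next type and the decision to stop are independent of $\tau$. These choices cancel in Bayes' rule, so the population minimizer is $p_{s,a}(C)$.

**Testing.** A *decoder* receives the real dataset $D$, makes forward passes through $M$ on contexts of its choice, and returns a deterministic policy for the next episode. It may use randomness and exact arithmetic. It has no other access to the prior or to the test task. Any tokens it imagines are discarded afterwards.

Our main decoder is Algorithm 1. For a deterministic policy $\pi$, set
$$L_\pi(C)=\Big(1-2\sum_s\big(1-M(\pi(s)|s,C)\big)\Big)_+,\qquad Z(C)=1-\sum_\pi L_\pi(C).$$
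Only the greedy policy can have $L_\pi(C)>0$, so these quantities take $S$ forward passes to compute.

> **Algorithm 1: Decoding by imagined transitions**
>
> 1. Set $C\leftarrow D$. Return $\pi$ with probability $L_\pi(C)$. With the remaining probability $Z(C)$, continue.
> 2. Repeat the following round.
>    - Choose a type $e=e(C)$ and recover $w_o=w_o(C,e)$ from $M$ using (1).
>    - Set $\alpha_\pi=\sum_o w_oL_\pi(Co)-L_\pi(C)$.
>    - Make one random choice: return $\pi$ with probability $\alpha_\pi/Z(C)$, or set $C\leftarrow Co$ with probability $w_oZ(Co)/Z(C)$.

## 4 Theory

### 4.1 History-Free Pretraining and Assumptions

We keep only the empty-history case of the consistency assumption of [1], but require it for contexts of every length. Uniformly sampled pairs with a geometric context length give the necessary support.

**Assumption 1 (Exact fit).** For every feasible $C$ and all $s,a$, we have $M(a|s,C)=p_{s,a}(C)$. On infeasible contexts $M$ is arbitrary.

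We use three notions.

**One-bit families.** A family of tasks is *one-bit* if each pair $e$ has two fixed laws $\lambda_{e,0},\lambda_{e,1}$ with disjoint supports, such that every task has outcome law $(1-x_e)\lambda_{e,0}+x_e\lambda_{e,1}$ for some $x_e\in[0,1]$. One example is Bernoulli rewards with arbitrary shared dynamics, as in the Dark Room environment of [1]. Another is known rewards with unknown two-way transitions.

The decoder is told one outcome from each support, and we call these outcomes $0$ and $1$. Appending either has the same effect on the posterior as observing that value of a coin with bias $x_e$. We therefore treat them as outcomes of this coin.

**Masked contexts.** Pretraining is *masked* if pairs are sampled uniformly and each transition is, at random, either kept or replaced by one bit. The bit is either a coin of bias $r$ or the indicator $\mathbf 1[s'=\tilde s]$ for a random state $\tilde s$. The type records $(s,a)$ and which bit was taken. Masking needs no extra labels or interactions. Assumption 1 then covers contexts containing these tokens too.

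**Regular priors.** A prior is *regular* if all contexts of transitions are feasible and, for every $C$ and $e$, the tables $\{p(Co)\}_{o\in\mathcal O_e}$ are linearly independent.

### 4.2 Main Results

**Equivalence of history-free DPT and PS.** Let $P_{\rm ps}(\cdot|D,\tau_c)$ and $P_{\rm dec}(\cdot|D,\tau_c)$ be the laws of the state–action trajectory $\xi_H$ in a task $\tau_c$, under PS with prior $\mathcal T_{\rm pre}$ and under the decoded policy.

**Theorem 1 (History-free DPT implements PS).** *Let Assumption 1 hold, and consider any one of the following cases.*

- *(a) The tasks form a one-bit family, and the prior is arbitrary.*
- *(b) Pretraining is masked, and the tasks and prior are arbitrary.*
- *(c) The prior is regular.*
- *(d) Rewards are Bernoulli, and under the prior the parameters $(R(\cdot|e),T(\cdot|e))$ are independent across pairs $e$ and have full support.*

*There is a decoder, depending on the case but not on the prior, that halts almost surely and returns a policy with law $\mathbb P(\pi^\star_\tau=\cdot\,|D)$ for every feasible $D$. In particular,*
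$$P_{\rm dec}(\xi_H\mid D,\tau_c)=P_{\rm ps}(\xi_H\mid D,\tau_c)\qquad\text{for all }\tau_c\text{ and }\xi_H.$$

Cases (c) and (d) use Algorithm 1. In cases (a) and (b), the outcome probabilities need not be identifiable. There we prove that the joint law of the optimal policy is nevertheless determined, and sample it by linear programming.

Case (d) contains the usual Beta–Dirichlet priors. Case (c) is generic in the following sense. Identify a policy with its $0/1$ table in $\mathbb R^{S\times A}$.

**Proposition 2 (Regularity is generic).**

1. *Draw $N$ tasks independently from a law with a density. Almost surely, if their optimal policies span at least $B$ dimensions, the uniform prior on them is regular. If the density is positive and $B\le S(A-1)+1$, the span condition almost surely holds for all large $N$.*
2. *If $\mathcal T_1$ is regular and $\mathcal T_0$ is any prior, then $(1-\lambda)\mathcal T_0+\lambda\mathcal T_1$ is regular for all but countably many $\lambda\in[0,1]$.*

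The inequality $B\le S(A-1)+1$ always holds for Bernoulli rewards and layers of equal size.

**Cost and tolerance to model error.** The next result bounds the number of rounds, and hence the extra context length. Its last part needs neither exact fit nor unbounded contexts.

**Theorem 3 (Efficient decoding).**

1. *In cases (c) and (d) of Theorem 1, for all $m\ge1$ and $\gamma>0$, the decoder is still running after $mSA$ rounds with probability at most*
$$2S\,\mathbb P(\mathrm{gap}<\gamma\mid D)+4S^2A\,e^{-m\gamma^2/(8H^4)}.\tag{2}$$
*In case (c), a round takes at most $(B+1)S$ forward passes and one linear solve.*

2. *Take any prior over tasks with shared dynamics, Bernoulli rewards and gap at least a known $\gamma\in(0,1]$. For $\varepsilon\in(0,1)$, let*
$$\Lambda=\sqrt{8HSA^2/\gamma},\qquad t=\Big\lceil\frac{512H^2SA^2}{\gamma^2}\log\frac{2SA\Lambda^H}{\varepsilon}\Big\rceil .$$
*Under Assumption 1, Algorithm 1 with an explicit rule $e(\cdot)$ implements PS exactly. It uses $O(SA)$ forward passes per round and exceeds $t$ rounds with probability at most $\varepsilon$.*

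3. *In the setting of part 2, replace Assumption 1 by*
$$e^{-\eta}p_{s,a}(C)\le M(a|s,C)\le e^{\eta}p_{s,a}(C)$$
*on feasible contexts of length at most $|D|+t$, where $\eta\le\gamma/(160H)$. Then a decoder using at most $t$ such rounds satisfies, for every $\tau_c$,*
$$\mathrm{TV}\big(P_{\rm dec}(\cdot|D,\tau_c),P_{\rm ps}(\cdot|D,\tau_c)\big)\le\varepsilon+80\,tH\eta/\gamma .$$

**Regret implications.** Let $\mathrm{Reg}_\tau$ be $K$ times the optimal value of $\tau$, minus the expected reward collected in $K$ episodes. Because Theorem 1 is exact, every guarantee for PS transfers to the decoded model.

**Corollary 4 (Finite MDPs).** *In any case of Theorem 1, suppose that each layer has $W$ states and that $d\mathcal T_{\rm test}/d\mathcal T_{\rm pre}\le\mathcal C$. Decoding before each episode gives*
$$\mathbb E_{\mathcal T_{\rm test}}[\mathrm{Reg}_\tau]\le\widetilde O\big(\mathcal C(\sqrt{WAH^3K}+W^2AH^2)\big).$$

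For regular priors, the model supports more than PS, and no extra context length is needed for this.

**Corollary 5 (Bayes optimality).** *Under Assumption 1 and a regular prior, an agent minimizing $\mathbb E_{\mathcal T_{\rm pre}}[\mathrm{Reg}_\tau]$ can be computed from queries to $M$ of length at most $KH$. For $K=2^k$, there are regular priors on which this agent has Bayesian regret at most $2k^2+2$, while PS has at least $K/2-1$.*

**Limits of decoding.** Finally, Theorem 1(a) does not extend to three outcomes, and its exactness cannot be obtained from bounded contexts.

**Proposition 6 (Necessity).**

1. *For every $H\ge2$ and $\lambda\in(0,1/2)$, there are two priors with the same support, over tasks with shared dynamics and rewards in $\{0,\frac12,1\}$, with the following properties. Their exactly fitted models coincide, even when conditioned on up to $H-2$ optimal-action labels. Their first-episode PS trajectory laws are at total variation distance $1-2\lambda$.*
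2. *For every $n$, there are two priors on a one-bit family whose exactly fitted history-free models coincide on contexts of length at most $n$, but whose first-episode PS trajectory laws differ.*

In part 1, any decoder has error at least $1/2-\lambda$ for one of the priors. So without masking, the history length $H-1$ used in [1] is optimal in the worst case.

## 5 Discussion

We have shown that the joint law needed for posterior sampling is, in broad circumstances, already determined by a model trained on single optimal actions. In these cases the exponential failure of the history-free model comes from sampling it state by state. Hypothetical contexts can take the place of action histories.

**Limitations and future work.** Our results change deployment and concern finite MDPs. Apart from Theorem 3(3) they assume exact fit, and that part assumes uniform relative accuracy. We do not bound the pretraining data needed to reach such accuracy, and the trained models examined in [6] depart measurably from Bayesian behavior. We prove no running-time bound for the general decoders in cases (a), (b) and (d), and Corollary 5 uses exhaustive planning. The example in Proposition 6(1) has deterministic rewards. We do not know whether history-free decoding can fail when every outcome has positive probability in every task.

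## A Additional Theory and Omitted Proofs

### A.1 Exact Sampling from Imagined Transitions

Let $u_s(C)=1-\max_a p_{s,a}(C)$ and $U(C)=\sum_su_s(C)$. Under Assumption 1, $Z(C)=\min\{1,2U(C)\}$.

For a rule $e(\cdot)$, define the *ideal chain* as follows. Draw $\tau\sim\mathbb P(\cdot|D)$, set $C_0=D$, and obtain $C_{j+1}$ by appending a token of type $e(C_j)$ drawn from $\tau$. Then $\tau$ has conditional law $\mathbb P(\cdot|C_j)$ given $C_j$, and the chain moves from $C$ to $Co$ with probability $w_o$. Once $U=0$ the table $p$ no longer changes, so the chain may be frozen there.

**Lemma A.1.** *Suppose that Assumption 1 holds and Algorithm 1 obtains the true $w$ in every round. Then it is still running after $t$ rounds with probability $\mathbb E Z(C_t)$. If this tends to zero, the output has law $\mathbb P(\pi^\star_\tau=\cdot\,|D)$.*

*Proof.* The function $L_\pi$ is convex in the table, so (1) gives $\alpha_\pi\ge0$. Also $\sum_\pi\alpha_\pi+\sum_ow_oZ(Co)=Z(C)$. Each round therefore uses a valid probability distribution.

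By induction, the algorithm is running with context $C$ after $j$ rounds with probability $\mathbb P(C_j=C)Z(C)$. This gives the first claim. It also shows that $\pi$ has been returned by round $t$ with probability
$$L_\pi(D)+\sum_{j<t}\mathbb E\,\alpha_\pi(C_j)=\mathbb E L_\pi(C_t).$$
A union bound over states gives $L_\pi(C)\le\mathbb P(\pi^\star_\tau=\pi|C)$. The displayed probability is therefore at most $\mathbb P(\pi^\star_\tau=\pi|D)$. If $\mathbb EZ(C_t)\to0$, the limits sum to one over $\pi$, so each equals its upper bound. ∎

**Lemma A.2.** *If $e(\cdot)$ cycles through all pairs, then $\mathbb EZ(C_{mSA})$ is at most (2), and $\mathbb EZ(C_t)\to0$.*

*Proof.* Let $\hat Q,\hat V$ be the optimal values of the empirical MDP built from the $m$ new samples of each pair. Condition on $\tau$. The samples $r+V^\star(s')$ at $e$ lie in $[0,H]$ and have mean $Q^\star(e)$. By Hoeffding's inequality, all $SA$ sample means have error less than $\gamma/(4H)$, except with probability $2SAe^{-m\gamma^2/(8H^4)}$. Backward induction then gives $\|\hat Q-Q^\star\|_\infty<\gamma/4$.

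Let $\hat\pi(s)$ be the first action with $\hat V(s)-\hat Q(s,a)<\gamma/2$. On the event above, $\hat\pi=\pi^\star_\tau$ whenever the gap is at least $\gamma$. Since $\hat\pi$ is a function of $C_{mSA}$,
$$\mathbb EU(C_{mSA})\le\sum_s\mathbb P(\hat\pi(s)\ne\pi^\star_\tau(s))\le S\,\mathbb P(\hat\pi\ne\pi^\star_\tau).$$
This proves (2). Every task has positive gap, so letting $m\to\infty$ and then $\gamma\to0$ shows that the nonincreasing sequence $\mathbb EZ(C_t)$ tends to zero. ∎

### A.2 Marginals Determine the Joint Law

Let $\mathcal E$ be a finite set and $\Pi$ the set of deterministic policies. For $x\in[0,1]^{\mathcal E}$ and counts $c=(c_{e,0},c_{e,1})_{e\in\mathcal E}$, write
$$x^{[c]}=\prod_e(1-x_e)^{c_{e,0}}x_e^{c_{e,1}}.$$
Let $g_{s,a}(\pi)=\mathbf 1[\pi(s)=a]$, and write $\mu(f)=\int f\,d\mu$.

**Lemma A.3 (Rigidity).** *Let $\mu,\nu$ be probability laws of $(x,\pi)\in[0,1]^{\mathcal E}\times\Pi$. Suppose that $\pi$ is a function of $x$ under $\mu$, and that*
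$$\mu(g\,x^{[c]})\,\nu(x^{[c]})=\mu(x^{[c]})\,\nu(g\,x^{[c]})\qquad\text{for all }c\text{ and all }g=g_{s,a}.\tag{3}$$
*Then $\pi$ has the same law under $\mu$ and $\nu$.*

*Proof.* **Step 1: from monomials to product functions.** Draw $(x,\pi)\sim\mu$ and $(x',\pi')\sim\nu$ independently, and let
$$Y=\big(x_ex'_e,\ (1-x_e)(1-x'_e)\big)_{e\in\mathcal E}.$$
By (3), $g(\pi)-g(\pi')$ is orthogonal to every monomial in $Y$. Since $Y$ is bounded, $\mathbb E[g(\pi)-g(\pi')\mid Y]=0$.

The vector $Y$ determines the sum and product of $x_e$ and $x'_e$, and hence their minimum and maximum. So if $\phi(x)=\prod_e\phi_e(x_e)$ with each $\phi_e$ bounded and measurable, then $\phi(x)\phi(x')$ is a function of $Y$. It follows that
$$\mu(g\phi)\,\nu(\phi)=\mu(\phi)\,\nu(g\phi).\tag{4}$$

**Step 2: factorization.** Partition $[0,1]$ into dyadic intervals $I$ of length $2^{-n}$, and take $\phi_e=\sum_Iy_{e,I}\mathbf 1_I$. Then
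$$P=\mu(\phi),\quad P'=\nu(\phi),\quad P_g=\mu(g\phi),\quad P'_g=\nu(g\phi)$$
are polynomials, each homogeneous of degree one in every block $y_e=(y_{e,I})_I$, or zero. We have $P(\mathbf 1)=P'(\mathbf 1)=1$, and (4) says that $P_gP'=PP'_g$.

Let $F$ be a greatest common divisor of $P$ and $P'$, scaled so that $F(\mathbf 1)=1$. Write $P=FG$ and $P'=FG'$. A factor of a polynomial that is homogeneous in a block is itself homogeneous in that block, and degrees add. Hence there is $J\subseteq\mathcal E$ such that $F$ involves exactly the blocks in $J$, while $G$ and $G'$ involve exactly the others.

Now $P_gG'=GP'_g$ with $G,G'$ coprime. By unique factorization, there is a polynomial $F_g$ with
$$P_g=F_gG,\qquad P'_g=F_gG'.$$
Counting degrees shows that $F_g$ involves only blocks in $J$. The set $J$ does not depend on $g$.

Setting the blocks outside $J$ to $\mathbf 1$ turns both $P_g$ and $P'_g$ into $F_g$. Setting the blocks in $J$ to $\mathbf 1$ turns $P$ into $G$. Comparing coefficients gives two statements for every $s$, with $x$ recorded at resolution $2^{-n}$:

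- (i) $(x_J,\pi(s))$ has the same law under $\mu$ and $\nu$;
- (ii) under $\mu$, $(x_J,\pi(s))$ is independent of $x_{\mathcal E\setminus J}$.

**Step 3: passing to the limit.** Some $J$ occurs for infinitely many $n$. The dyadic partitions are nested and generate the Borel sets, so (i) and (ii) hold for this $J$ without discretization. Under $\mu$, statement (ii) gives
$$g(\pi)=\mathbb E[g(\pi)\mid x]=\mathbb E[g(\pi)\mid x_J].$$
Thus $\pi(s)=\zeta_s(x_J)$ $\mu$-almost surely, for some measurable $\zeta_s$. By (i), the same identity holds $\nu$-almost surely. Under both laws, $\pi$ is therefore the same function of $x_J$, and $x_J$ has the same law. ∎

### A.3 Proof of Theorem 1

It suffices to sample the policy correctly. PS executes a policy with law $\mathbb P(\pi^\star_\tau=\cdot\,|D)$, and the law of the policy determines the trajectory law in any $\tau_c$.

**Cases (a) and (b).** Let $\mathcal E$ be the set of bit-valued types and $x_e$ their biases. In (a), $x$ determines the task. In (b), $x$ lists the mean rewards and transition probabilities. In both cases it determines $\pi^\star_\tau$.

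Let $\mu$ be the law of $(x,\pi^\star_\tau)$ given $D$. Let $Dc$ denote $D$ followed by bit tokens with counts $c$, in a fixed order. By Assumption 1,
$$\mu(g_{s,a}x^{[c]})=M(a|s,Dc)\,\mu(x^{[c]}).\tag{5}$$
This also holds for infeasible $Dc$, since both sides then vanish.

Let $\mathcal P_n$ be the polytope of nonnegative arrays $v(\pi,c)$, indexed by policies and by counts of total size $|c|\le n$, that satisfy
$$\sum_\pi v(\pi,0)=1,$$
$$v(\pi,c)=v(\pi,c+\mathbf 1_{e,0})+v(\pi,c+\mathbf 1_{e,1})\qquad(|c|<n,\ e\in\mathcal E),$$
$$\sum_{\pi:\pi(s)=a}v(\pi,c)=M(a|s,Dc)\sum_\pi v(\pi,c).$$
It is specified by finitely many forward passes, and its entries lie in $[0,1]$. By (5), it contains the array $\mu(\mathbf 1_\pi x^{[c]})$. Hence
$$q_n(\pi)=\min_{v\in\mathcal P_n}v(\pi,0)$$
is nondecreasing in $n$ and at most $\mu(\mathbf 1_\pi)$.

We claim that $q_n(\pi_0)\to\mu(\mathbf 1_{\pi_0})$ for each $\pi_0$. Take a minimizer for each $n$ and pass to a subsequence along which every entry converges. The limit $v$ satisfies all the constraints for all $c$.

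Hausdorff's moment theorem on the cube [18] states that a nonnegative array satisfying the second constraint for all $c$ has the form $\int x^{[c]}\,d\nu_\pi$ for a finite measure $\nu_\pi$. By the first constraint, these measures form a probability law $\nu$ on $[0,1]^{\mathcal E}\times\Pi$. By the third, $\nu$ also satisfies (5), and so (3) holds. Lemma A.3 now gives $\lim_nq_n(\pi_0)=\nu(\mathbf 1_{\pi_0})=\mu(\mathbf 1_{\pi_0})$.

The decoder draws a uniform point in $[0,1)$. For $n=0,1,\dots$, it lays down consecutive intervals of lengths $q_n(\pi)-q_{n-1}(\pi)$, one for each $\pi$, with $q_{-1}=0$. It returns the policy whose interval covers the point. The intervals for $\pi$ have total length $\mu(\mathbf 1_\pi)$, so the decoder halts almost surely with the correct law.

**Case (c).** By regularity, (1) has a unique solution $w$. Run Algorithm 1, cycling through the pairs, and apply Lemmas A.1 and A.2.

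**Case (d).** By the same lemmas, it suffices to recover $w=w(C,e)$ with finitely many queries. Write $e=(s,a)$. All contexts are feasible, each $w_o$ is positive, and the posterior given $C$ is again a product with full support.

If $C'$ contains no token of type $e$, independence gives $w(CC',e)=w$. Therefore
$$\sum_ow_o\,p(CC'o)=p(CC')\qquad\text{for all such }C'.\tag{6}$$
We show that the homogeneous version of (6) has only the zero solution. Finitely many equations then determine $w$, and the decoder enumerates contexts $C'$ until its system has full rank.

Let $(\psi_ow_o)_o$ solve the homogeneous system. Summing over actions gives $\sum_o\psi_ow_o=0$. Let $(\bar r,T_e)$ be the mean reward and transition vector at $e$. Let $\sigma$ be the signed measure with density $\sum_o\psi_o\theta_{e,o}$ with respect to their posterior given $C$. It has total mass zero.

By Bayes' rule, the $(s,a)$ entry of the homogeneous system says that
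$$\mathbb E\Big[\Big(\sum_o\psi_o\theta_{e,o}\Big)\mathbf 1[\pi^\star_\tau(s)=a]\,\ell_{C'}\Bigm|C\Big]=0.$$
The functions $\ell_{C'}$ span all polynomials in the parameters $\omega$ of the other pairs. By independence, $\sigma\{\pi^\star_\tau(s)=a\}=0$ for almost every $\omega$. By full support, this holds for a dense set of $\omega$.

For fixed $\omega$, let $v$ be $V^\star$ on the next layer and let $z=\max_{a'\ne a}Q^\star(s,a')$. Both are continuous in $\omega$. Up to its boundary, the event $\pi^\star_\tau(s)=a$ is the half-space $\{\bar r+T_e\cdot v>z\}$.

If $h(s)<H$, every $v\in[0,1]^{\mathcal S_{h(s)+1}}$ is attained: use $v$ as the mean rewards of the next layer and set later rewards to zero. If $h(s)=H$, then $v=0$. For each such $v$, every $z\in[\min v,1+\max v]$ is attained by choosing the parameters of the other actions at $s$.

Approximate these $\omega$ from the dense set. Dominated convergence gives $\sigma\{\bar r+T_e\cdot v>z\}=0$ whenever the boundary has zero $|\sigma|$-mass, which excludes only countably many $z$. Since $\sigma$ has total mass zero, its image under $\bar r+T_e\cdot v$ is the zero measure.

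If $h(s)=H$, this already says that $\sigma=0$. Otherwise, the Fourier transform of $\sigma$ vanishes at all multiples of the vectors $(1,v)$, a set with nonempty interior. The transform is analytic because $\sigma$ has compact support, so again $\sigma=0$.

By full support and continuity, $\sum_o\psi_o\theta_{e,o}$ vanishes identically. Evaluating it at deterministic outcome laws gives $\psi=0$. ∎

### A.4 Proof of Proposition 2

Let $\mathbf g(\tau)\in\mathbb R^{SA}$ be the table of $\pi^\star_\tau$, and define
$$\Gamma_{C,e}=\int\ell_C(\tau)\,\mathbf g(\tau)\,\theta_e(\tau)^\top d\mathcal T_{\rm pre}.$$
Column $o$ equals $p(Co)\int\ell_{Co}\,d\mathcal T_{\rm pre}$. So a prior is regular exactly when each of these countably many matrices has full column rank.

For part 2, $\det(\Gamma_{C,e}^\top\Gamma_{C,e})$ is a polynomial in $\lambda$ that is nonzero at $\lambda=1$. It has finitely many roots, and we take the union over $(C,e)$.

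For part 1, fix $C,e$ and let $m=|\mathcal O_e|$. Fix policy tables $\mathbf g_1,\dots,\mathbf g_N$ of rank at least $m$, indexed so that the first $m$ are independent. With these tables held fixed, the matrix
$$\sum_i\ell_C(\tau_i)\,\mathbf g_i\,\theta_e(\tau_i)^\top$$
is polynomial in the task parameters. It has full rank almost everywhere if it has full rank at one point. At that point the $\mathbf g_i$ need not be optimal for the $\tau_i$.

- If $C$ is nonempty, choose $\tau_i$ with $\ell_C(\tau_i)=0$ for $i>m$. For $i\le m$, choose an interior task with $\theta_e(\tau_i)$ close to the point mass on outcome $i$. The matrix has rank $m$.
- If $C$ is empty, note that $\bar{\mathbf g}=\sum_i\mathbf g_i\neq0$. So for some $k\le m$, it lies outside the span of $\{\mathbf g_i:i\le m,\ i\ne k\}$. Give task $i$ the point mass on outcome $i$ if $i\le m$, and on outcome $k$ otherwise. The columns span these $m-1$ tables and $\bar{\mathbf g}$, so the rank is $m$.

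A countable union over $C,e$ and the choices of tables proves the first assertion.

Every policy is uniquely optimal on a nonempty open set of tasks, namely those near a task that pays $1$ for its actions and $0$ for the others. Under a positive density, every policy therefore appears eventually. The tables of all policies span a space of dimension $S(A-1)+1$, which proves the second assertion. ∎

### A.5 Proof of Theorem 3

Part 1 follows from Lemmas A.1 and A.2. We prove parts 2 and 3 together, with $\eta=0$ in part 2. Here $x_e$ is the mean reward at $e$. Put $\delta=\gamma/(4H)$, so that $\eta\le\delta/40$.

Define the potential
$$\Phi(C)=\sum_s\sum_{a<b}\varphi_{s,a,b},\qquad\varphi_{s,a,b}=\Lambda^{h(s)}\sqrt{p_{s,a}\,p_{s,b}},$$
where $<$ is the tie-breaking order. Pairing the most likely action with each other action shows that $U\le\Phi$. Also $\Phi\le SA\Lambda^H/2$.

**The rule.** At context $C$, choose $(s,a,b)$ maximizing $\varphi_{s,a,b}$ with $M$ in place of $p$. If the maximum is zero, then $U=0$ and we freeze the chain. Otherwise, for each pair $e$ and each $o\in\{0,1\}$, compute
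$$y_{e,o}=\frac{M(b|s,C(e,o))}{M(b|s,C)}-\frac{M(a|s,C(e,o))}{M(a|s,C)}.$$
Choose $e$ maximizing the score $\min_o|y_{e,o}|$, and set
$$\hat w_1=\frac{|y_{e,0}|}{|y_{e,0}|+|y_{e,1}|},\qquad \hat w_0=1-\hat w_1.$$
This takes $O(SA)$ forward passes. The selected $\varphi_{s,a,b}$ is at least $e^{-2\eta}\ge1/\sqrt2$ times the largest term of $\Phi$.

**Step 1: some reward is informative.** Let $\mathbb E_a$ and $\mathbb E_b$ denote posterior expectation given $C$ and, respectively, $\pi^\star_\tau(s)=a$ or $\pi^\star_\tau(s)=b$. Put $\Delta_e=\mathbb E_bx_e-\mathbb E_ax_e$. We show that $\max_e|\Delta_e|\ge\delta$.

Let $\bar\pi$ take a most likely action at every state. If $s'$ is in a later layer than $s$, and $a',b'$ are its two most likely actions, then
$$u_{s'}\le A^2p_{s',a'}p_{s',b'}\le\frac{2A^2}{\Lambda^2}\,p_{s,a}p_{s,b}.$$
Summing over $s'$, the event that $\pi^\star_\tau$ differs from $\bar\pi$ in a later layer has probability at most $\delta\,p_{s,a}p_{s,b}$. Its probability is thus at most $\delta$ under either conditioning.

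Let $f=Q^\star(s,b)-Q^\star(s,a)$ and $\bar f=Q^{\bar\pi}(s,b)-Q^{\bar\pi}(s,a)$. They agree outside that event, and $|f-\bar f|\le H$ always. If $\pi^\star_\tau(s)=a$, then $f\le0$. If $\pi^\star_\tau(s)=b$, then the earlier action $a$ is suboptimal, so $f\ge\gamma$. Hence
$$\mathbb E_b\bar f-\mathbb E_a\bar f\ge\gamma-2H\delta=\gamma/2.$$
Because the dynamics are shared, $\bar f=\sum_ed_ex_e$ for task-independent coefficients with $\|d\|_1\le2H$. So some $|\Delta_e|\ge\gamma/(4H)=\delta$.

**Step 2: the rule finds an informative reward and estimates its law.** For an exact model and feasible outcomes, Bayes' rule gives $w_1y_{e,1}=\Delta_e$ and $w_0y_{e,0}=-\Delta_e$. Each of these is a difference of two conditional probabilities. Model error multiplies each probability by a factor in $[e^{-2\eta},e^{2\eta}]$. So whenever $w_o>0$,
$$\big|\,w_o|y_{e,o}|-|\Delta_e|\,\big|\le2(e^{2\eta}-1)\le5\eta.\tag{7}$$

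If $\Delta_e\ne0$, both outcomes are feasible. The pair from Step 1 therefore has score at least $\delta-5\eta$. Applying (7) to the likelier outcome shows that any pair has score at most $2(|\Delta_e|+5\eta)$. The selected pair thus satisfies
$$|\Delta_e|\ge\delta/2-7.5\eta\ge\delta/4.$$

For this pair, (7) gives $|y_{e,o}|=\beta_o|\Delta_e|/w_o$, where $|\beta_o-1|\le\kappa:=20\eta/\delta\le1/2$. Consequently,
$$|\hat w_1-w_1|=\frac{w_0w_1|\beta_0-\beta_1|}{\beta_0w_1+\beta_1w_0}\le\kappa=\frac{80H\eta}{\gamma}.\tag{8}$$

**Step 3: the potential contracts.** Consider the ideal chain for this rule. By concavity and (1), no term of $\Phi$ increases in expectation. By Bayes' rule, the selected term is multiplied in expectation by
$$\sqrt{\mathbb E_ax_e\cdot\mathbb E_bx_e}+\sqrt{(1-\mathbb E_ax_e)(1-\mathbb E_bx_e)}\le\sqrt{1-\Delta_e^2}\le1-\frac{\delta^2}{32}.$$
The first inequality is the usual comparison of Hellinger affinity with total variation. There are at most $SA^2/2$ terms, so the selected one is at least $\Phi/(SA^2)$. Therefore
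$$\mathbb EU(C_t)\le\mathbb E\Phi(C_t)\le\frac{SA\Lambda^H}{2}\exp\Big(-\frac{t\gamma^2}{512H^2SA^2}\Big)\le\frac\varepsilon4.$$

**Step 4: conclusion.** If $\eta=0$, then $\hat w=w$ by (8). Part 2 follows from Lemma A.1 and $Z\le2U$.

For part 3, the decoder appends tokens for $t$ rounds, drawing each directly from $\hat w$. It then draws $\hat\pi(s)$ from $M(\cdot|s,C)$ at the final context, for every $s$. Both outcomes of each selected pair are feasible, so the chain stays on feasible contexts. By (8), it can be coupled with the ideal chain except with probability $t\kappa$.

On the ideal chain, $\pi^\star_\tau(s)$ differs from the most likely action with conditional probability $u_s$, and $\hat\pi(s)$ does so with probability at most $e^\eta u_s$. Hence $\mathbb P(\hat\pi\ne\pi^\star_\tau)\le3\,\mathbb EU(C_t)\le\varepsilon$. Since $\pi^\star_\tau$ has the PS law, the two policy laws are within $\varepsilon+t\kappa$ in total variation, and so are the trajectory laws. ∎

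### A.6 Proof of Corollary 4

By Theorem 1 and induction over episodes, the task and the whole interaction have the same joint law as under PS.

Goo and Hong [17, Theorem 3.1] consider time-inhomogeneous MDPs with $W$ states per stage and rewards in $[0,1]$, and extend their result to any task-independent initial distribution. For every prior, they bound the Bayesian regret of PS by
$$O\big(\sqrt{WAH^3K\iota}+W^2AH^2\iota\big),\qquad\iota=(2+\log K)\log(c_0W^2AHK^2),$$
where $c_0$ is a universal constant. Since $\mathrm{Reg}_\tau\ge0$, changing the task distribution costs at most a factor $\mathcal C$, as in [1]. ∎

### A.7 Proof of Corollary 5

The Bayesian decision problem over $K$ episodes is a finite tree. Its chance nodes follow the initial distribution and the laws $w(C,e)$ with $|C|<KH$. Regularity and (1) give these laws from queries of length at most $KH$. Backward induction then maximizes expected reward, and so minimizes Bayesian regret.

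The separation uses informative but suboptimal actions, as in [19]. Take a bandit with one arm for each string in $\{0,1\}^k$, and $k$ further probe arms. A uniformly random string $i$ pays $1$, the other strings pay $0$, and probe $j$ pays a Bernoulli reward of mean $i_j/2$.

PS tries untested strings in random order, so its regret is $(K-1)/2$. Pulling each probe $2k$ times identifies $i$ except with probability $k4^{-k}$. Committing to the result gives regret at most $2k^2+1$.

Now mix this prior with weight $\lambda$ of a regular prior, which exists by Proposition 2(1). There are finitely many interaction histories. As $\lambda\to0$, posteriors converge on the histories feasible for the original prior, and the others have vanishing probability. Both regrets are therefore continuous at $\lambda=0$. Proposition 2(2) provides arbitrarily small $\lambda$ for which the mixture is regular. ∎

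### A.8 Proof of Proposition 6

**Part 1.** The agent visits $s_1,\dots,s_H$ in order, whatever it does. The actions are $\pm1$. A task is a vector $z\in\{\pm1\}^H$, with parity $\chi=\prod_iz_i$. Action $a$ at $s_i$ pays the deterministic reward
$$\tfrac12+\tfrac12\,a z_i\,\mathbf 1[a=\chi].$$
The unique optimal action at $s_i$ is $z_i$. Both priors make $z$ uniform given $\chi$. They assign $\chi=1$ probability $\lambda$ and $1-\lambda$, respectively.

Any transition reveals $\chi$, because the reward differs from $1/2$ exactly when $a=\chi$. So the two posteriors agree after every nonempty feasible context, with or without labels.

For the empty context, the query and the labels involve at most $H-1$ coordinates of $z$. These are jointly uniform under both priors. The fitted models therefore coincide.

In its first episode, PS plays an action sequence distributed as $z$. The two laws of $z$ are at total variation distance $1-2\lambda$.

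**Part 2.** The agent visits $s_1$ and then $s_2$. At $s_i$, the two actions have Bernoulli rewards with means $x_i$ and $1/2$. Let $\phi$ be the function $\mathbf 1[x>1/2]$ minus its $L^2[0,1]$ projection onto polynomials of degree at most $n$. It is bounded and nonzero. For small $\lambda>0$, take the priors with densities
$$1\pm\lambda\,\phi(x_1)\phi(x_2).$$

If $|C|\le n$, the likelihood is a polynomial of degree at most $n$ in each coordinate. The label at a query state depends on only one coordinate. Integrating first over the other coordinate removes the perturbation from both the numerator and the denominator of $p_{s,a}(C)$. So the models coincide on these contexts.

However, the two probabilities of the event $\{x_1>1/2,\ x_2>1/2\}$ differ by $2\lambda\|\phi\|_2^4>0$. The first-episode PS laws therefore differ. ∎
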